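# DECIDING POSITIVE SEMIDEFINITE AND EUCLIDEAN DISTANCE MATRIX COMPLETABILITY IN POLYNOMIAL TIME ON GRAPHS OF BOUNDED SPARSITY ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a rational partial symmetric matrix be given, whose specified off-diagonal entries are indexed by the edges of a graph $G$. Laurent proved that one can decide in polynomial time whether it has a positive semidefinite (or a Euclidean distance matrix) completion, and find a rational completion if there is one, when $G$ has fixed minimum fill-in. We strengthen this theorem in two ways. First, the two decision problems are polynomial for the graphs of any fixed sparsity order. The order of $G$ is the largest rank of an extremal positive semidefinite matrix with zeros at the nonedges of $G$, and it is at most the minimum fill-in plus one. The question had been raised by Laurent for order 2. Second, the decision problems and their rational search versions are fixed-parameter tractable with respect to the minimum fill-in, and even with respect to a smaller parameter which we call the fill-in depth. All results are exact and hold in the bit model. The rational search problems remain open for graphs of fixed order.

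**Key words.** positive semidefinite matrix, Euclidean distance matrix, matrix completion, order of a graph, minimum fill-in, polynomial algorithm, fixed-parameter tractability, bit model

**AMS subject classifications.** 05C50, 15A83, 68Q27, 90C22

## 1. Introduction.

### 1.1. Four completion problems.

Throughout, $G=(V,E)$ is a graph on $V=[1,n]$ with $n\ge2$, and a *nonedge* is a pair of distinct nonadjacent nodes. We write $X\succeq0$ when $X$ is real symmetric and positive semidefinite (psd). A *distance matrix* is a matrix $(\|p_i-p_j\|^2)_{i,j}$, where the $p_i$ are points in a Euclidean space of any dimension. We study the following problems, named as in [12].

**(P)** *Given $G$, $S\subseteq V$ and $a\in\mathbf Q^{S\cup E}$, decide whether some real psd matrix $X$ has $x_{ii}=a_i$ for $i\in S$ and $x_{ij}=a_{ij}$ for $ij\in E$.*

**(D)** *Given $G$ and $a\in\mathbf Q^E$, decide whether some distance matrix $X$ has $x_{ij}=a_{ij}$ for $ij\in E$.*

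Such a matrix $X$ is a *completion* of $a$. Problems $(\mathrm P^{\mathbf Q})$ and $(\mathrm D^{\mathbf Q})$ ask to output a rational completion or to report that there is none.

All running times refer to the bit model. The *size* of a rational number is its encoding length, and $L\ge n$ denotes the size of the instance. All constants hidden in $O(\cdot)$ are absolute.

### 1.2. Earlier work.

Problems (P) and (D) are special cases of exact semidefinite feasibility. That problem is not known to be in NP (cf. [17]), and it is at least as hard as comparing numbers given by arithmetic circuits [21].

For chordal graphs, completability can be checked clique by clique [8, 3]. The *minimum fill-in* of $G$ is the least number of new edges that make $G$ chordal. Combining the chordal case with algorithms of Khachiyan and Porkolab for a fixed number of variables (cf. [16, 11]), Laurent obtained the following result.

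**THEOREM 1.1** [12]. *For each fixed $m$, problems* (P), (D), $(\mathrm P^{\mathbf Q})$ *and* $(\mathrm D^{\mathbf Q})$ *have polynomial time algorithms on the graphs with minimum fill-in $m$.*

The degree of the polynomial depends on $m$. To our knowledge this has not been improved. Fomin, Golovach, Ramanujan and Saurabh [6] recently quoted the result in this form and proved an analogue for the different problem in which the embedding dimension is prescribed, again with a factor $n^{O(m)}$. Laurent [12, Section 5.1] also solved (P) with $S=V$ on further classes $\mathcal G_{p,q}$, to which we return in Section 5.1.

Our main result concerns a parameter coming from polarity. Let $C_G$ be the cone of psd matrices indexed by $V$ that vanish at all nonedges. A nonzero matrix on an extreme ray of $C_G$ is called *extremal*. The *(sparsity) order* of $G$, introduced by Agler, Helton, McCullough and Rodman [1], is the largest rank of an extremal matrix.

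A graph has order 1 exactly when it is chordal [1], and minimum fill-in $m$ implies order at most $m+1$ (see [13]). The graphs of order 2 are described in [13], and their minimum fill-in is unbounded. We know of no description of the graphs of order $k$ for general $k$; see [20] for special classes. In a related direction, the algebraic boundary of the cone of completable partial matrices has been determined for cycle completable graphs [14, 19].

Laurent [12, Sections 5.1 and 5.2] suggested that small order might make the completion problem easier. She asked for its complexity on the graphs of order 2, and in particular on the generalized circuits of length 4.

### 1.3. Main results.

We answer this question for every fixed order.

**THEOREM 1.2.** *For each fixed $k\ge1$, problems* (P) *and* (D) *can be solved in polynomial time on the graphs of order at most $k$. The running time is $n^{\gamma(k)}L^{O(1)}$, where $\gamma(k)=(k+2)^{O(k^2)}$. Given an instance of* (P) *on such a graph, one can also, within the same time, find a rational positive definite completion or decide that there is no positive definite completion.*

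Our second result covers all four problems. A *clique sum* is the union of two graphs whose common nodes (possibly none) form a clique in both. Let $\mathcal F_0$ be the class of chordal graphs. Let $\mathcal F_{h+1}$ be the closure under clique sums of the graphs obtained by deleting at most one edge from a member of $\mathcal F_h$. The *fill-in depth* of $G$ is the least $h$ with $G\in\mathcal F_h$. This definition is modelled on tree-depth [15].

The fill-in depth is at most the minimum fill-in, and it can be much smaller. For instance, two nodes joined by many internally disjoint paths of length 3 form a graph of fill-in depth at most 2, whose minimum fill-in is arbitrarily large.

**THEOREM 1.3.** *Given $h\ge1$ and an instance whose graph has fill-in depth at most $h$, each of* (P), (D), $(\mathrm P^{\mathbf Q})$ *and* $(\mathrm D^{\mathbf Q})$ *can be solved in time $2^{2^{O(h)}}L^{O(1)}$. Given instead an upper bound $m\ge1$ on the minimum fill-in, each can be solved in time $2^{(m+1)^{O(1)}}L^{O(1)}$.*

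Thus the exponent in Theorem 1.1 can be made independent of $m$. Bounded fill-in depth implies bounded order, but not conversely (Section 5.1). We do not prove that $(\mathrm P^{\mathbf Q})$ and $(\mathrm D^{\mathbf Q})$ are polynomial for fixed order.

The algorithms never compute a decomposition of $G$. They run the ellipsoid method on the given instance, and the parameter serves only to choose the precision. The work lies in showing that few bits of precision suffice. For Theorem 1.2, the key step is a Ramsey argument (Lemma 3.2). It shows that all orthogonality relations imposed by the nonedges on an extremal matrix come from a bounded number of subspaces.

Theorems 1.2 and 1.3 are proved in Sections 3 and 4. Section 5 gives examples, a consequence for minor-closed classes, and open questions.

## 2. Preliminaries.

We collect the known results that we use, and then reduce the algorithmic problems to bounds on sizes of numbers.

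### 2.1. Completable partial matrices and polarity.

Let $\mathbf 1$ be the all-ones vector and $J:=\mathbf 1\mathbf 1^T$. By Schoenberg's theorem [18], the following are equivalent for a symmetric matrix $X$ with zero diagonal and any index $i_0$:

- $X$ is a distance matrix;
- $v^TXv\le0$ for all $v\perp\mathbf 1$;
- $\varphi_{i_0}(X):=(x_{i_0i}+x_{i_0j}-x_{ij})_{i,j\ne i_0}$ is psd.

We identify a vector of $\mathbf R^{V\cup E}$ or $\mathbf R^E$ with the symmetric matrix having zeros in all other positions, and set $\langle A,X\rangle:=\operatorname{tr}(AX)$. Let $P_G\subseteq\mathbf R^{V\cup E}$ and $D_G\subseteq\mathbf R^E$ be the convex cones of vectors having a psd completion and a distance matrix completion, respectively.

Suppose that $a$ belongs to one of these cones and has entries of absolute value at most $M$. Then

$$a\text{ has a completion with entries of absolute value at most }n^2M.\tag{2.1}$$

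For $P_G$ this is clear. For $D_G$, translate the points of each connected component so that one of them is the origin, and use the triangle inequality. By (2.1), both cones are closed.

The next lemma is standard; part (i) is in [1].

**LEMMA 2.1.**

(i) *$a\in P_G$ if and only if $\langle a,X\rangle\ge0$ for all $X\in C_G$.*

(ii) *$a\in D_G$ if and only if $\langle a,X\rangle\le0$ for all $X\in C_G$ with $X\mathbf 1=0$.*

*In both cases it suffices to consider matrices $X$ that are extremal in $C_G$.*

*Proof.* The dual of the closed cone $P_G$ is $C_G$, which gives (i).

As $w$ ranges over $\mathbf R^E$, the matrix $X_w:=\sum_{ij\in E}w_{ij}(e_i-e_j)(e_i-e_j)^T$ ranges over the symmetric matrices that vanish at the nonedges and annihilate $\mathbf 1$. The number $\sum_{ij\in E}w_{ij}\|p_i-p_j\|^2$ is the inner product of $X_w$ with the Gram matrix of the $p_i$. Hence $w$ is in the dual of $D_G$ exactly when $X_w\succeq0$. Since $\langle a,X_w\rangle=-2w^Ta$, we get (ii).

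Finally, each $X\in C_G$ is a sum of extremal matrices. If $X\mathbf 1=0$, then each summand annihilates $\mathbf 1$, because the summands are psd. □

For a partial matrix $x$ and a clique $K$, let $x(K)$ be the principal submatrix indexed by $K$.

**THEOREM 2.2.** *Let $H$ be a chordal graph.*

(i) [8, 3] *A vector $x$ belongs to $P_H$ (resp. $D_H$) if and only if $x(K)$ is psd (resp. a distance matrix) for each maximal clique $K$ of $H$.*

(ii) [12, Section 3] *Every completable instance of* (P) *or* (D) *on $H$ has a rational completion, and one can be computed in polynomial time.*

### 2.2. Bounds from real algebraic geometry.

In the next two statements, the given polynomials have degree at most $\Delta$, where $\Delta\ge2$, and integer coefficients of size at most $\tau$.

**THEOREM 2.3** [4, Theorem 14.16]. *Consider a prenex formula over $\mathbf R$ built from sign conditions on such polynomials, with at most two blocks of quantifiers and at most $r$ variables in all. It is equivalent to a quantifier-free formula whose polynomials have degree $\Delta^{O(r^2)}$ and integer coefficients of size $\tau\Delta^{O(r^3)}$.*

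**THEOREM 2.4** [11]. *Let $Y\subseteq\mathbf R^r$ be a convex set defined by inequalities in such polynomials. If the last coordinate attains a minimum on $Y\cap\mathbf Z^r$, then it does so at a point of size $\tau\Delta^{O(r^4)}$.*

We also use Cauchy's bound. If a nonzero integer polynomial has coefficients of absolute value less than $2^\tau$, then each of its nonzero roots $t$ satisfies

$$2^{-\tau}<|t|<2^\tau.\tag{2.2}$$

### 2.3. From size bounds to algorithms.

This subsection follows the usual way of obtaining exact answers from the ellipsoid method and a separation bound (cf. [9]).

**LEMMA 2.5.** *Let an instance of* (P) *or* (D) *and a positive integer $\nu$ be given. In time $(\nu L)^{O(1)}$ one can either find a rational completion, or correctly assert that no rational completion has all its unspecified entries of size at most $\nu$.*

*Proof.* Let $z\in\mathbf R^r$ be the vector of unspecified entries; the case $r=0$ is trivial. The completions are the solutions of a linear matrix inequality $Q(z)\succeq0$ (use $\varphi_{i_0}$ in the distance case).

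Let $\Pi$ be the convex hull of the rational solutions whose coordinates have size at most $\nu$. This polytope has facet complexity polynomial in $r$ and $\nu$ [9, Lemma 6.2.4]. By [9, Theorem 6.4.1], given a strong separation oracle for $\Pi$, one can find a point of $\Pi$ or assert that $\Pi=\emptyset$ in oracle-polynomial time.

We run this algorithm and treat a query $y\in\mathbf Q^r$ as follows. If $Q(y)\succeq0$, we stop and output $y$. Otherwise Gaussian elimination yields, in polynomial time, a rational vector $v$ with $v^TQ(y)v<0$. We return the linear inequality $v^TQ(z)v\ge0$, which is valid for $\Pi$ and violated by $y$. All answers given before we stop are correct answers for $\Pi$, and the lemma follows. □

Let $\mathcal K$ be $P_G$ or $D_G$. For vectors $a,b$ in the corresponding space, set

$$\Gamma(a,b):=\{t\in\mathbf R\mid a+tb\in\mathcal K\}.$$

This set is closed and convex. Call a positive integer $\beta$ a *precision bound* for $G$ if the following holds for both cones, all integers $\ell\ge1$, and all integer vectors $a,b$ with entries of absolute value at most $2^\ell$:

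$$\text{every nonzero boundary point }t\text{ of }\Gamma(a,b)\text{ satisfies }\ 2^{-\beta\ell}<|t|<2^{\beta\ell}.\tag{2.3}$$

**PROPOSITION 2.6.** *Given a precision bound $\beta$ for $G$, one can solve* (P) *and* (D) *on $G$ in time $(\beta L)^{O(1)}$. For an instance of* (P), *one can also, within this time, find a rational positive definite completion or decide that there is no positive definite completion.*

*Proof.* After scaling, $a$ is an integer vector with entries of absolute value at most $2^\ell$, where $\ell=O(L)$.

We first reduce (P) to the case $S=V$. Suppose that $S\ne V$. Extend $a$ by zeros, and let $b$ be the diagonal 0/1 matrix with ones on $V\setminus S$. Then $\Gamma(a,b)$ is empty or equal to $[t_0,\infty)$ with $0\le t_0<N:=2^{\beta\ell}$. So the instance is completable if and only if $a+Nb\in P_G$.

If the instance has a positive definite completion, then so does $a+t_1b$ for some $t_1>N$. A convex combination of this completion with a completion of $a+t_0b$ is a positive definite completion of $a+Nb$. We may therefore replace $a$ by $a+Nb$ and $\ell$ by $\beta\ell$.

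Now let $S=V$ and $\epsilon:=2^{-\beta\ell}$. We have $\Gamma(a,I)=[t_*,\infty)$, where $t_*=0$ or $|t_*|>\epsilon$. A completion exists exactly when $t_*\le0$, and a positive definite one exactly when $t_*<0$.

Let $s\in\{0,-\epsilon\}$ and suppose that $a+sI\in P_G$. Take a completion as in (2.1) and round its unspecified entries to multiples of $\epsilon/(2n)$. The error has spectral norm at most $\epsilon/2$. Hence $a+(s+\epsilon/2)I$ has a rational completion whose unspecified entries have size at most some $\nu=O(\beta\ell+\log n)$. We apply Lemma 2.5 twice with this $\nu$.

- Apply it to $a+(\epsilon/2)I$. If it finds a completion, then $t_*\le\epsilon/2$, so $t_*\le0$. Otherwise $a\notin P_G$.
- Apply it to $a-(\epsilon/2)I$. If it finds a completion $X$, then $X+(\epsilon/2)I$ is a rational positive definite completion of $a$. Otherwise $t_*>-\epsilon$, so $t_*\ge0$.

For (D), we may assume that $E\ne\emptyset$. Let $b$ be the all-ones vector of $\mathbf R^E$. It is the restriction of $J-I$, and $v^T(J-I)v=-\|v\|^2$ for $v\perp\mathbf 1$. So again $\Gamma(a,b)=[t_*,\infty)$, where $t_*=0$ or $|t_*|>\epsilon$. If $a\in D_G$, round a completion as above and add $(\epsilon/2)(J-I)$. By Schoenberg's theorem, this gives a completion of $a+(\epsilon/2)b$, and its entries have size $O(\beta\ell+\log n)$. As before, Lemma 2.5 applied to $a+(\epsilon/2)b$ decides whether $t_*\le0$. □

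## 3. The Completion Problem for Graphs of Fixed Order.

In this section $G$ has order at most $k$. Its extremal matrices are Gram matrices of vectors $u_i\in\mathbf R^k$ with $u_i\perp u_j$ for every nonedge $ij$. This is a quadratic system in $nk$ unknowns. We show that it can be replaced by finitely many linear systems, each depending on a number of parameters bounded in terms of $k$.

### 3.1. A forbidden induced subgraph.

Set $c:=k(k+3)/2$. The following lemma is an instance of the extremality criterion of [1].

**LEMMA 3.1.** *There are no $2c$ distinct nodes $i_1,j_1,\dots,i_c,j_c$ among which the nonedges of $G$ are exactly $i_1j_1,\dots,i_cj_c$.*

*Proof.* Suppose there are, and note that $c=\binom{k+1}2+k$. To these $c$ pairs of nodes assign the following orthogonal pairs of vectors of $\mathbf R^{k+1}$:

$$(e_p,e_q)\quad(1\le p<q\le k+1),\qquad(e_1+e_p,\ e_1-e_p)\quad(2\le p\le k+1).$$

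Assign the zero vector to all other nodes, and let $U$ be the matrix with these vectors as rows. Then $X:=UU^T$ belongs to $C_G$ and has rank $k+1$.

Let $X=X'+X''$ with $X',X''\in C_G$. The range of $X'$ lies in that of $U$, so $X'=UMU^T$ for a symmetric matrix $M$. The zeros of $X'$ give $M_{pq}=0$ for $p\ne q$, and $M_{11}=M_{pp}$ for all $p$. Hence $X'$ is a multiple of $X$. So $X$ is extremal, contrary to the bound on the order. □

### 3.2. Covering the nonedges by few subspaces.

Set $\rho:=(k+2)^{4k}$ and $T:=\rho^k$. Color the pairs of a set of at least $\rho$ elements red, blue or green. Then there is a red or blue clique of size $k+1$, or a green clique of size $c$. Indeed, by [7] the corresponding Ramsey number is at most

$$\frac{(2k+c-1)!}{k!\,k!\,(c-1)!}\le(2k+c-1)^{2k}\le\rho.\tag{3.1}$$

**LEMMA 3.2.** *Let $u_i\in\mathbf R^k$ $(i\in V)$ satisfy $u_i\perp u_j$ for every nonedge $ij$. There is a family $\mathcal W$ of at most $T$ subspaces of $\mathbf R^k$ such that, for every nonedge $ij$, some $W\in\mathcal W$ contains one of $u_i,u_j$ and is orthogonal to the other.*

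*Proof.* Let $V^*:=\{i\in V\mid u_i\ne0\}$. For $i\in V^*$, let $N(i)$ be the set of nodes $j$ such that $ij$ is a nonedge, and let $W_i$ be the span of $\{u_j\mid j\in N(i)\}$. Since $u_i\perp W_i$, we have $\dim W_i\le k-1$.

For a subspace $W$, consider the nonempty sets

$$\{j\in N(i)\mid u_j\notin W\}\qquad(i\in V^*,\ W_i\not\subseteq W).$$

Choose an inclusionwise minimal set of nodes $B_W$ meeting all of them. We claim that

$$|B_W|<\rho.\tag{3.2}$$

By minimality, $u_j\notin W$ for all $j\in B_W$; in particular $B_W\subseteq V^*$. Minimality also gives, for each $j\in B_W$, a node $i_j\in V^*$ such that

$$N(i_j)\cap B_W=\{j\}.\tag{3.3}$$

The nodes $i_j$ are distinct. Color a pair $\{j,j'\}\subseteq B_W$ red if $jj'$ is a nonedge. Otherwise color it blue if $i_ji_{j'}$ is a nonedge, and green if not.

A red or blue clique of size $k+1$ would give $k+1$ nonzero pairwise orthogonal vectors in $\mathbf R^k$, which is impossible.

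Suppose that $B$ is a green clique of size $c$. We have $i_j\ne j$. Also $i_j\ne j'$ for distinct $j,j'\in B$, since otherwise $\{j,j'\}$ would be red. So the nodes $j$ and $i_j$ $(j\in B)$ are $2c$ distinct nodes. By (3.3) and the definition of green, the nonedges among them are exactly the pairs $ji_j$. This contradicts Lemma 3.1. In view of (3.1), claim (3.2) follows.

Now define

$$\mathcal W_0:=\{\{0\}\},\qquad\mathcal W_{r+1}:=\{W+\mathbf Ru_j\mid W\in\mathcal W_r,\ j\in B_W\},$$

and let $\mathcal W:=\mathcal W_0\cup\dots\cup\mathcal W_{k-1}$. The members of $\mathcal W_r$ have dimension $r$, and $|\mathcal W|\le1+\rho+\dots+\rho^{k-1}\le T$.

Let $i\in V^*$. If $W\in\mathcal W_r$ is a proper subspace of $W_i$, then $B_W$ contains some $j\in N(i)$. Then $W+\mathbf Ru_j$ is a member of $\mathcal W_{r+1}$ contained in $W_i$. Starting from $\{0\}$ and repeating this step, we find that $W_i\in\mathcal W$.

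Finally, let $ij$ be a nonedge. If $u_i\ne0$, then $W_i$ contains $u_j$ and is orthogonal to $u_i$. If $u_i=0$, then $\{0\}$ contains $u_i$ and is orthogonal to $u_j$. □

### 3.3. Characterizing completability with few quantified variables.

A *cover* is a sequence $\pi=(A_s,A'_s)_{s=1}^T$ of pairs of subsets of $V$ such that every nonedge has, for some $s$, one end in $A_s$ and the other in $A'_s$. There are finitely many covers.

Set $\eta:=0$ if $\mathcal K=P_G$, and $\eta:=1$ if $\mathcal K=D_G$. Let $\pi$ be a cover and let $y=(Y_1,\dots,Y_T)$ be a sequence of real symmetric $k\times k$ matrices. Let $R_\pi(y)$ be the psd matrix of the following quadratic form in $u=(u_i)_{i\in V}\in\mathbf R^{nk}$:

$$\sum_{s=1}^T\Big(\sum_{i\in A_s}\|Y_su_i-u_i\|^2+\sum_{j\in A'_s}\|Y_su_j\|^2\Big)+\eta\,\Big\|\sum_{i\in V}u_i\Big\|^2.$$

Set $Q(a):=(-1)^\eta\,a\otimes I_k$. If $X$ is the Gram matrix of the $u_i$, then $u^TQ(a)u=(-1)^\eta\langle a,X\rangle$.

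**PROPOSITION 3.3.** *A vector $a$ belongs to $\mathcal K$ if and only if, for every cover $\pi$,*

$$\forall y\ \ \forall\delta>0\ \ \exists\mu:\qquad Q(a)+\delta I+\mu R_\pi(y)\succeq0.\tag{3.4}$$

*Proof.* Condition (3.4) says that, for every $y$, the form $Q(a)$ is nonnegative on $\ker R_\pi(y)$. This is Finsler's lemma, whose proof we recall. One direction follows by evaluating (3.4) on the kernel. For the other, suppose that no $\mu$ works for some $y$ and $\delta>0$. For $\mu=1,2,\dots$ choose a unit vector on which the form in (3.4) is negative. A limit point $u$ of these vectors lies in $\ker R_\pi(y)$ and satisfies $u^TQ(a)u\le-\delta$.

Let $a\in\mathcal K$ and $u\in\ker R_\pi(y)$. For $i\in A_s$ and $j\in A'_s$ we have

$$u_i^Tu_j=(Y_su_i)^Tu_j=u_i^TY_su_j=0.$$

So the Gram matrix $X$ of the $u_i$ belongs to $C_G$, and $X\mathbf 1=0$ if $\eta=1$. Lemma 2.1 gives $u^TQ(a)u\ge0$.

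Conversely, let $a\notin\mathcal K$. By Lemma 2.1, some extremal matrix $X$ has $(-1)^\eta\langle a,X\rangle<0$, with $X\mathbf 1=0$ if $\eta=1$. As $X$ has rank at most $k$, it is the Gram matrix of vectors $u_i\in\mathbf R^k$, and these sum to zero if $\eta=1$.

List the subspaces from Lemma 3.2 as $W^{(1)},\dots,W^{(T)}$, with repetitions if necessary. Let $Y_s$ be the orthogonal projection onto $W^{(s)}$, and set

$$A_s:=\{i\mid u_i\in W^{(s)}\},\qquad A'_s:=\{j\mid u_j\perp W^{(s)}\}.$$

This is a cover $\pi$. We have $u\in\ker R_\pi(y)$ and $u^TQ(a)u<0$, so (3.4) fails. □

There are too many covers to enumerate. However, each of them involves only a bounded number of quantified variables, and this is enough for a precision bound.

*Proof of Theorem 1.2.* Let $a,b$ be integer vectors with entries of absolute value at most $2^\ell$. Let $\Gamma_\pi$ be the set of $t$ for which $a+tb$ satisfies (3.4). By Proposition 3.3, $\Gamma(a,b)$ is the intersection of the finitely many sets $\Gamma_\pi$. So each boundary point of $\Gamma(a,b)$ is a boundary point of some $\Gamma_\pi$.

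A symmetric matrix $M$ is psd if and only if all coefficients of $\det(xI+M)$ are nonnegative. Take for $M$ the $nk\times nk$ matrix in (3.4), with $a+tb$ in place of $a$. Each entry of $M$ is an integer polynomial of degree at most 3 in $t,y,\delta,\mu$, and the absolute values of its coefficients sum to $O(2^\ell+kT)$.

Hence $\Gamma_\pi$ is defined by a formula with two blocks of quantifiers and

$$r:=T\binom{k+1}2+3$$

variables. Its polynomials have degree at most $3nk$ and coefficients of size $O(nk(\ell+\log(nkT)))$.

By Theorem 2.3, $\Gamma_\pi$ is described by sign conditions on finitely many polynomials in $t$, with integer coefficients of size $\ell\,(3nk)^{O(r^3)}$. Every boundary point of $\Gamma_\pi$ is a root of one of these polynomials that is not identically zero.

By (2.2), $G$ has a precision bound $\beta=(3nk)^{O(r^3)}$, which depends only on $n$ and $k$. Since $n\ge2$ and $r=(k+2)^{O(k^2)}$, the theorem follows from Proposition 2.6. □

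## 4. The Completion Problem for Graphs of Small Fill-In Depth.

We now prove Theorem 1.3. As in [12], we impose the clique conditions in a chordal supergraph. We then bound both the precision and the size of a rational solution. Helly's theorem and quantifier elimination were used for a similar purpose in [16]. Here the total number of variables is unbounded, so we need a form of Helly's theorem adapted to a forest.

### 4.1. A forest on the added edges.

A *root path* in a rooted forest is a path from a node to the root of its tree. The *height* of the forest is the largest number of nodes on a root path.

**LEMMA 4.1.** *Let $G\in\mathcal F_h$. There are a set $F$ of nonedges and a rooted forest on $F$ of height at most $h$ such that $H:=(V,E\cup F)$ is chordal and, for each clique $K$ of $H$, the members of $F$ inside $K$ lie on one root path.*

*Proof.* We follow the construction of $G$. If $G$ is chordal, take $F=\emptyset$. If $G$ arises by deleting an edge $e$, keep $H$ and add $e$ to the forest as a new root, whose children are the old roots.

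If $G$ is a clique sum of $G_1$ and $G_2$, take $H:=H_1\cup H_2$ and the disjoint union of the two forests. The graph $H$ is a clique sum of chordal graphs, hence chordal. Each of its cliques lies in $H_1$ or in $H_2$, and no added edge has both ends in the common clique. □

Say that a finite system $\Sigma$ of linear matrix inequalities has *height at most $h$* if its variables are the nodes of a rooted forest of height at most $h$, and the variables of each inequality lie on one root path. We attach to it the number

$$w:=2^h,\qquad\text{or}\qquad w:=2m+2\ \text{ if at most $m$ variables occur in more than one inequality.}\tag{4.1}$$

**LEMMA 4.2.** *Let $\mathbf F$ be $\mathbf Q$ or $\mathbf R$. Let $\Sigma$ have height at most $h$ and coefficients in $\mathbf F$, and let $w$ be either of the numbers in* (4.1).

(i) *If $\Sigma$ has no solution over $\mathbf F$, then some subsystem of at most $w$ inequalities has none.*

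(ii) *Suppose that the forest is a tree with root $z_0$. For $\Sigma'\subseteq\Sigma$, let $\operatorname{Val}(\Sigma')$ be the set of values taken by $z_0$ in the solutions of $\Sigma'$ over $\mathbf F$. Then $\operatorname{Val}(\Sigma)=\operatorname{Val}(\Sigma')$ for some $\Sigma'$ with $|\Sigma'|\le w$.*

*Proof.* In the setting of (ii), consider the following statement.

(∗) *If fixing the value of $z_0$ makes $\Sigma$ unsolvable, then it makes some subsystem of at most $w/2$ inequalities unsolvable.*

If (∗) holds, then $\operatorname{Val}(\Sigma)$ is the intersection of the convex sets $\operatorname{Val}(\Sigma')$ with $|\Sigma'|\le w/2$. A finite intersection of convex subsets of $\mathbf F$ equals the intersection of two of them. Indeed, each is the intersection of the up-set and the down-set that it generates, and both up-sets and down-sets are totally ordered by inclusion. So, for two such subsystems $\Sigma_1,\Sigma_2$,

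$$\operatorname{Val}(\Sigma)\subseteq\operatorname{Val}(\Sigma_1\cup\Sigma_2)\subseteq\operatorname{Val}(\Sigma_1)\cap\operatorname{Val}(\Sigma_2)=\operatorname{Val}(\Sigma).$$

Thus (∗) implies (ii). Moreover, (ii) implies (i), because different trees can be treated separately, as can the inequalities without variables.

For $w=2^h$, statement (∗) follows from (i) for height $h-1$. We conclude by induction, the case $h=0$ being trivial.

For $w=2m+2$, fix $z_0$ and project the solution set of each inequality onto the remaining variables that occur in more than one inequality. This gives convex sets in a space of dimension at most $m$, and (∗) follows from Helly's theorem. Radon's proof of that theorem is valid over $\mathbf Q$ as well as over $\mathbf R$. □

### 4.2. Size bounds for thin systems.

Let $h\ge1$. Call a system $\Sigma(t)$ of height at most $h$ *thin* if each inequality has the form $M(t)+Z(z)\succeq0$, with at most $n$ rows, where:

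- the entries of $M(t)$ are affine in the real parameter $t$, with integer coefficients of absolute value at most $2^{\ell+2}$;
- $Z(z)$ is linear in the variables $z$, with integer coefficients of absolute value at most 2, and vanishes outside a principal block with at most $2h$ rows.

**PROPOSITION 4.3.** *There is an integer $g=2^{(hw)^{O(1)}}$, depending only on $h$ and $w$, such that every thin system has the following properties.*

(i) *Each nonzero boundary point of $\{t\mid\Sigma(t)\text{ has a real solution}\}$ satisfies $2^{-gn^2\ell}<|t|<2^{gn^2\ell}$.*

(ii) *If $\Sigma(0)$ has a rational solution, then it has one whose coordinates have size at most $gn^2\ell$.*

*Proof.* We first shrink each inequality. Every minor of $M(t)$ is an integer polynomial whose coefficients have absolute values summing to at most $n!\,2^{(\ell+3)n}\le2^\sigma$, where $\sigma:=5n^2\ell$.

Let $A(t)$ be the principal submatrix of $M(t)$ complementary to the block carrying $Z$. Being symmetric, it has a principal submatrix $A_0(t)$ that is nonsingular over the field $\mathbf Q(t)$ and has the same rank. Set $f(t):=\det A_0(t)$, with $f:=1$ if $A_0$ is empty.

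Identify $Z$ with its block. The Schur complement of $A_0(t)$ in $M(t)+Z(z)$ has the form

$$\begin{pmatrix}C(t)+Z(z)&B(t)^T\\B(t)&0\end{pmatrix}.$$

Up to sign, each entry of $B(t)$ or $C(t)$ is a minor of $M(t)$ divided by $f(t)$. When $f(t)\ne0$, the inequality is therefore equivalent to

$$A_0(t)\succ0,\qquad B(t)=0,\qquad C(t)+Z(z)\succeq0.\tag{4.2}$$

(i) By Lemma 4.2(i), the set in question is the intersection of the corresponding sets for the subsystems of at most $w$ inequalities. So we may assume that $|\Sigma|\le w$. Then at most $hw$ variables occur.

Regard the entries of the matrices $C$ as independent free variables; there are at most $4h^2w$ of them. Apply Theorem 2.3 to the formula

$$\exists z:\ \text{all principal minors of all the matrices }C+Z(z)\text{ are nonnegative}.$$

We obtain sign conditions on polynomials whose degrees and coefficient sizes are at most an integer $g_1=2^{(hw)^{O(1)}}$.

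In each of them substitute $C:=C(t)$, and multiply by $(\prod f(t))^{2g_1}$, the product being taken over the inequalities. Each monomial becomes, up to sign, a product of at most $2g_1w$ minors. So the resulting polynomials in $t$ have integer coefficients of size $2^{(hw)^{O(1)}}\sigma$.

Add to this list all minors of the matrices $M(t)$, and discard the zero polynomials. Near a point that is not a root of any polynomial in the list, all their signs are constant. By (4.2), so is the solvability of $\Sigma(t)$. Now apply (2.2).

(ii) Apply the above reduction to the constant matrices $M(0)$. Since $\Sigma(0)$ is solvable, it is equivalent to a system of inequalities $C+Z(z)\succeq0$ with at most $2h$ rows each, whose constant terms have size $O(\sigma)$.

Consider, more generally, a rationally solvable system of this form whose constant terms have size at most $\tau$. Treat each tree of the forest separately. Let $z_0$ be its root, and let $\Sigma'$ be given by Lemma 4.2(ii) over $\mathbf Q$. Keep only $z_0$ and the variables occurring in $\Sigma'$, and form the convex set

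$$Y:=\{(z,\lambda)\mid\lambda\ge1,\ \ \lambda C+Z(z)\succeq0\text{ for each inequality of }\Sigma'\}.$$

It lies in a space of dimension at most $hw+2$. After clearing denominators and taking principal minors, it is defined by polynomials of degree at most $2h$ with integer coefficients of size $(2h)^{O(1)}\tau$.

The set $Y$ contains an integer point, so $\lambda$ attains a minimum on its integer points. Theorem 2.4 gives an integer point of $Y$ of size $2^{(hw)^{O(1)}}\tau$. For this point,

$$\zeta:=z_0/\lambda\in\operatorname{Val}(\Sigma')=\operatorname{Val}(\Sigma).$$

Substitute $\zeta$ for the root variable, and do the same in every tree. The system remains rationally solvable, its height drops by one, and Lemma 4.2 still holds with the same $w$. The substituted values and the new constant terms have size at most $g_2\tau$, where $g_2=2^{(hw)^{O(1)}}$. After at most $h$ rounds we have a solution whose coordinates have size $O(g_2^h\sigma)$. This proves (ii). □

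### 4.3. Deciding existence and constructing a rational completion.

*Proof of Theorem 1.3.* Let $H$, $F$ and the forest be as in Lemma 4.1. Each clique of $H$ contains at most $h$ members of $F$.

*Problems* (P) *and* (D). Let $a,b$ be as in (2.3), and let $x$ extend $a+tb$ by variables $z_e$ $(e\in F)$. For each maximal clique $K$ of $H$ we write one inequality.

In the psd case it is $x(K)\succeq0$. In the distance case it is $\varphi_{i_0}(x(K))\succeq0$, where $i_0\in K$ is chosen, if possible, not to be an end of a member of $F$ inside $K$. With such a choice, the variables occur only in the positions indexed by $F$. If there is no such node, then $|K|\le2h$.

In all cases the system is thin. By Theorem 2.2(i), it is solvable exactly for $t\in\Gamma(a,b)$. So $gn^2$ is a precision bound by Proposition 4.3(i), and Proposition 2.6 solves (P) and (D) in time $(gL)^{O(1)}$.

*Problems* $(\mathrm P^{\mathbf Q})$ *and* $(\mathrm D^{\mathbf Q})$. By Lemma 2.5, it suffices to prove the following: if a rational completion exists, then one exists with entries of size $(gL)^{O(1)}$. We may scale $a$ to an integer vector, with $\ell=O(L)$.

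In the distance case, apply Proposition 4.3(ii) to the system above. It gives a completable extension of $a$ to $H$ with entries of size at most $gn^2\ell$. Theorem 2.2(ii) then gives a rational completion of size $(gL)^{O(1)}$.

In the psd case we must allow for unspecified diagonal entries. Let $x$ extend $a$ by the variables $z_e$. For each maximal clique $K$ of $H$, impose

$$x(K\cap S)\succeq0,\qquad x\big((K\cap S)\cup\{j\}\big)\succeq0\quad(j\in K\setminus S),\tag{4.3}$$

where the $jj$-entry of the last matrix is a new variable $z_{K,j}$. Attach $z_{K,j}$ to the forest as a child of the lowest member of $F$ inside $K$, or as a new root if there is none. We get a thin system of height at most $h+1$.

A rational completion of $a$ yields a rational solution of (4.3). Take a solution of small size from Proposition 4.3(ii). For each $K$ and each $j\in K\setminus S$, the column $(x_{ij})_{i\in K\cap S}$ lies in the range of the psd matrix $x(K\cap S)$. Taking a Schur complement, we see that $x(K)\succeq0$ once the diagonal entries indexed by $V\setminus S$ are large enough. Hence $(a,(z_e)_{e\in F})$ is a completable instance of (P) on $H$. Theorem 2.2(ii) again gives a rational completion of size $(gL)^{O(1)}$.

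*Running times.* All the systems have height at most $h+1$, so we may take $w=2^{h+1}$ and $g=2^{2^{O(h)}}$.

If the minimum fill-in is at most $m$, take $h=m$, and take for the forest a path on a smallest set $F$ that makes $G$ chordal. Each $z_{K,j}$ occurs in only one inequality. So we may take $w=2m+2$ and $g=2^{(m+1)^{O(1)}}$.

The algorithms use only the number $g$, and need neither $H$ nor the forest. □

## 5. Further Consequences and Open Questions.

### 5.1. Some classes of bounded order.

The next result shows that Theorem 1.2 applies to the graphs of bounded fill-in depth, and to the other class treated in [12] in the bit model.

**PROPOSITION 5.1.**

(i) *A graph of fill-in depth $h$ has order at most $2^h$.*

(ii) *Let $p,q\ge1$, and let $H$ be a chordal graph obtained by adding edges to $G$. Suppose that a set $U$ of at most $p$ nodes meets all added edges, and that at most $q$ maximal cliques of $H$ are not cliques of $G$. Then $G$ has order at most $pq$.*

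*Proof.* (i) Chordal graphs have order 1, and the order of a clique sum is the larger of the two orders [10]. Deleting an edge intersects the cone $C_G$ with a hyperplane. An extreme ray of the intersection lies in a face of $C_G$ of dimension at most 2, so it is spanned by a sum of at most two extremal matrices. Hence deleting an edge at most doubles the order.

(ii) Let $X$ be extremal in $C_G$. Since $X\in C_H$ and $H$ is chordal, $X$ is a sum of psd matrices $X_K$ supported on the maximal cliques $K$ of $H$ [1].

Project the Gram vectors of $X_K$ onto the span of those indexed by $U$, and onto its orthogonal complement. This writes $X_K=X'_K+X''_K$ with both terms psd. The matrix $X'_K$ has rank at most $p$, and $X''_K$ is supported on $K\setminus U$, which is a clique of $G$.

Let $X'$ be the sum of the $X'_K$ over those $K$ that are not cliques of $G$. Then $X-X'$ is a sum of psd matrices supported on cliques of $G$. So both $X-X'$ and $X'$ belong to $C_G$. If $X'\ne0$, then $X$ is a multiple of $X'$ and has rank at most $pq$. Otherwise $X$ is a sum of rank one members of $C_G$, and so has rank 1. □

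The bound in (i) is attained. A circuit of length $2^h+2$ has order $2^h$ [1], and repeatedly halving it by a chord shows that its fill-in depth is at most $h$.

Laurent's class $\mathcal G_{p,q}$ satisfies the hypotheses of (ii), with the further requirement that the added edges form a complete bipartite graph. In [12], problem (P) is solved on this class when $S=V$, and (D) is solved on a subclass. Theorem 1.2 removes all three restrictions.

A *generalized circuit of length 4* consists of four disjoint nonempty cliques $U_1,\dots,U_4$, with all edges between cyclically consecutive cliques and none between opposite ones. These graphs have order 2 [13], so Theorem 1.2 applies to them.

Their fill-in depth is unbounded. Indeed, no member of $\mathcal F_h$ has an induced generalized circuit of length 4 with all $|U_i|>h$. For $h=0$ this is chordality. In general, such a subgraph has no separating clique, so it lies in one summand of any clique sum. If an edge is added to it, deleting an end of that edge leaves a generalized circuit with all $|U_i|>h-1$, and induction applies.

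### 5.2. Minor-closed classes.

The *sum of square roots problem* asks whether $\sqrt{a_1}+\dots+\sqrt{a_r}\ge b$ for given positive integers $a_1,\dots,a_r,b$. No polynomial time algorithm is known for it (cf. [2]). Unless there is one, Theorem 1.3 covers every minor-closed class on which (D) is polynomial.

**COROLLARY 5.2.** *Let $\mathcal G$ be a minor-closed class of graphs. If some circuit is not in $\mathcal G$, then all four completion problems are polynomial on $\mathcal G$. Otherwise, the sum of square roots problem reduces in polynomial time to* (D) *on $\mathcal G$.*

*Proof.* We begin with a claim. Let $K$ be a clique of a graph. Suppose that the other nodes form a rooted forest of height at most $r$, and that each edge between them joins a node to one of its ancestors. Then the fill-in depth is at most $r|K|+\binom r2$.

We use induction on $r$, the case $r=0$ being clear. The graph is a clique sum along $K$ of one subgraph for each tree. In each subgraph, add at most $|K|$ edges to join the root to all of $K$, and apply the induction hypothesis to the enlarged clique. The claim follows from

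$$|K|+(r-1)(|K|+1)+\tbinom{r-1}2=r|K|+\tbinom r2.$$

Suppose now that the circuit of length $s$ is not in $\mathcal G$, and let $G\in\mathcal G$. All circuits of $G$ have length less than $s$. By a theorem of Dirac [5], a 2-connected graph with a path of length $s^2$ has a circuit of length at least $s$. So a depth-first search tree of any block of $G$ has height at most $s^2$. By the claim with $K=\emptyset$, each block has fill-in depth at most $\binom{s^2}2$. The same holds for $G$, which is a clique sum of its blocks, and Theorem 1.3 applies.

The second assertion is the usual polygon construction. We may assume that $r\ge2$ and $b^2>\max_ia_i$. Put the values $a_1,\dots,a_r,b^2$ on the edges of a circuit of length $r+1$. By the polygon inequality (cf. [12, Section 5.3]), a distance matrix completion exists if and only if $b\le\sum_i\sqrt{a_i}$. □

### 5.3. Open questions.

The main question left open is whether $(\mathrm P^{\mathbf Q})$ and $(\mathrm D^{\mathbf Q})$ are polynomial for fixed order. By Lemma 2.5, this is equivalent to the existence of a rational completion of polynomial size whenever a rational completion exists. Theorem 1.2 settles the instances of $(\mathrm P^{\mathbf Q})$ having a positive definite completion or no completion at all. The instances having only singular completions remain.

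We also do not know whether the exponent of $n$ in Theorem 1.2 can be made polynomial in $k$, or even independent of $k$.

Finally, the double exponential in Theorem 1.3 is tied to the sum of square roots problem. A circuit of length $r+1$ has fill-in depth $O(\log r)$. So an algorithm for (D) with running time $2^{2^{o(h)}}L^{O(1)}$ would compare a sum of $r$ square roots with an integer in time $2^{r^{o(1)}}L^{O(1)}$.

## REFERENCES

[1] J. Agler, J.W. Helton, S. McCullough, and L. Rodman. *Positive semidefinite matrices with a given sparsity pattern.* Linear Algebra and its Applications, 107:101–149, 1988.

[2] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, and P.B. Miltersen. *On the complexity of numerical analysis.* SIAM Journal on Computing, 38:1987–2006, 2009.

[3] M. Bakonyi and C.R. Johnson. *The Euclidean distance matrix completion problem.* SIAM Journal on Matrix Analysis and Applications, 16:646–654, 1995.

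[4] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry.* Second edition, Springer, Berlin, 2006.

[5] G.A. Dirac. *Some theorems on abstract graphs.* Proceedings of the London Mathematical Society (3), 2:69–81, 1952.

[6] F.V. Fomin, P.A. Golovach, M.S. Ramanujan, and S. Saurabh. *Algorithms for Euclidean distance matrix completion: exploiting proximity to triviality.* In Symposium on Computational Geometry, LIPIcs 367, article 49, 2026. arXiv:2603.19447.

[7] R.E. Greenwood and A.M. Gleason. *Combinatorial relations and chromatic graphs.* Canadian Journal of Mathematics, 7:1–7, 1955.

[8] R. Grone, C.R. Johnson, E.M. Sá, and H. Wolkowicz. *Positive definite completions of partial Hermitian matrices.* Linear Algebra and its Applications, 58:109–124, 1984.

[9] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin, 1988.

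[10] J.W. Helton, S. Pierce, and L. Rodman. *The ranks of extremal positive semidefinite matrices with given sparsity pattern.* SIAM Journal on Matrix Analysis and Applications, 10:407–423, 1989.

[11] L. Khachiyan and L. Porkolab. *Integer optimization on convex semialgebraic sets.* Discrete and Computational Geometry, 23:207–224, 2000.

[12] M. Laurent. *Polynomial instances of the positive semidefinite and Euclidean distance matrix completion problems.* SIAM Journal on Matrix Analysis and Applications, 22:874–894, 2000.

[13] M. Laurent. *On the sparsity order of a graph and its deficiency in chordality.* Combinatorica, 21:543–570, 2001.

[14] M. Laurent, F.M. Mascarin, and S. Telen. *The algebraic boundary of graph elliptopes.* arXiv:2605.02484, 2026.

[15] J. Nešetřil and P. Ossona de Mendez. *Tree-depth, subgraph coloring and homomorphism bounds.* European Journal of Combinatorics, 27:1022–1041, 2006.

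[16] L. Porkolab and L. Khachiyan. *On the complexity of semidefinite programs.* Journal of Global Optimization, 10:351–365, 1997.

[17] M.V. Ramana. *An exact duality theory for semidefinite programming and its complexity implications.* Mathematical Programming, 77:129–162, 1997.

[18] I.J. Schoenberg. *Remarks to M. Fréchet's article "Sur la définition axiomatique d'une classe d'espaces vectoriels distanciés applicables vectoriellement sur l'espace de Hilbert".* Annals of Mathematics, 36:724–732, 1935.

[19] Y. Sekiguchi and S. Tanigawa. *Matrix completion discriminants.* arXiv:2610.21341, 2026.

[20] L. Solus, C. Uhler, and R. Yoshida. *Extremal positive semidefinite matrices for graphs without $K_5$ minors.* arXiv:1506.06702, 2015.

[21] S.P. Tarasov and M.N. Vyalyi. *Semidefinite programming and arithmetic circuit evaluation.* Discrete Applied Mathematics, 156:2070–2078, 2008.
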